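# THE RESOLUTION LIMIT OF BLOCKWISE COVARIANCE SELECTION WITH FEWER SAMPLES THAN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance selection for a Gaussian vector whose $n$ variables form at least three groups of equal size $m$. From $p$ samples, one must find the off-diagonal blocks of the inverse covariance matrix with Frobenius norm at least $\varepsilon\sqrt m$, without reporting any zero block. The eigenvalues of the covariance matrix lie in a known, fixed interval $[1/\kappa,1]$, and no sparsity is assumed. For every $p\le n-2m$, we determine the smallest attainable $\varepsilon$ up to logarithmic factors. It is $p^{-\omega/2}$, where $\omega\in(0,1]$ is a harmonic measure, given by a ratio of elliptic integrals, that depends only on $\kappa$ and $p/(n-2m)$. Thus polynomially weak blocks can be found when $p$ is any fixed fraction of $n$. For a bounded number of large groups, blocks of fixed strength can be found from polynomially fewer samples than there are variables in one group. The upper bound is attained by U-statistics of logarithmic degree, and the lower bound holds for all procedures.

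**Key words.** Covariance selection, Gaussian graphical model, group structure, conditional independence, minimax rate, U-statistic, harmonic measure

**AMS subject classifications.** 62H22, 62H15, 62C20, 30C85

## 1. Introduction

Variables often come in groups, such as genes in pathways, and one wants to know which groups interact directly. Let $y_1,\dots,y_p\in\Re^n$ be independent samples of $x\sim N(0,\Sigma)$, and let the variables be divided into $N$ groups of size $m$. Two groups $u,v$ are conditionally independent given the other variables exactly when the block $\Theta_{uv}$ of $\Theta=\Sigma^{-1}$ vanishes. Finding the nonzero blocks is the blockwise form of Dempster's covariance selection problem [2].

With $S=\frac1p\sum_i y_iy_i^\top$, a standard estimator is the solution of

$$\min_{X\succ0}\ \langle S,X\rangle-\log\det X+\lambda\sum_{u,v}\|X_{uv}\|_F. \tag{1.1}$$

Yang, Sun and Toh [19] developed a proximal point algorithm for a class of problems containing (1.1), and showed experimentally that group penalties recover block patterns better than the $\ell_1$ penalty; see also [4]. They point out that covariance selection is mostly studied when samples are scarce. We address the question behind such computations: *which blocks can be found, by any method, when there are fewer samples than variables?*

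**1.1. Some existing results.** For $p<n$, guarantees for penalized likelihood [15] and for inference on single entries of $\Theta$ [16] require each variable to have far fewer than $p$ neighbors. This excludes large dense blocks. The guarantee of Kolar, Liu and Xing [7] for (1.1) needs an irrepresentability condition and a sample size growing quadratically in $m$. Learning the whole distribution in total variation needs as many samples as parameters [3]. Without conditioning variables, the separation rates for testing covariance matrices and independence are studied in [1, 13].

The closest work is that of Kong and Valiant [8, 9]. They combined polynomial approximation with unbiased estimates of powers of $\Sigma$. In [9] they showed that the explained variance of a well-conditioned regression can be estimated to a fixed accuracy $\varepsilon$ from $n^{1-c/\log(1/\varepsilon)}$ samples, and gave a lower bound of the same form. These results concern scalar functionals and do not identify a rate when $p/n$ is fixed. To our knowledge, the optimal rate in that regime was unknown even for a single entry of $\Theta$.

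**1.2. The resolution of a selection procedure.** Fix $\kappa>1$. We work under the following assumption.

ASSUMPTION 1. *There are $N\ge3$ known groups of size $m\ge1$, and $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\kappa$ is known.*

A selection procedure maps the samples to a set of pairs of distinct groups. It has *resolution* $\varepsilon$ if, for every $\Sigma$ satisfying Assumption 1, with probability at least $2/3$ its output

- contains every pair with $\|\Theta_{uv}\|_F\ge\varepsilon\sqrt m$, and
- contains no pair with $\Theta_{uv}=0$.

Weaker nonzero blocks may be present and may be classified either way. Let $\varepsilon^*$ be the infimum of the attainable resolutions. The case $m=1$ is ordinary covariance selection.

Each pair is conditioned on $r=n-2m$ variables. If $p>r$, these can be removed by least squares. If $p\le r$, all least squares residuals are zero, and this is the case we study.

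**1.3. Motivation and contributions.** Put $\delta=1-1/\kappa$. For $0<\gamma\le1$, define

$$\omega(\gamma,\kappa)=\int_\delta^1\frac{dt}{\sqrt{t(t-\delta)(1-\gamma\delta t)}}\ \Bigg/\int_\delta^{1/\sqrt\gamma}\frac{dt}{\sqrt{t(t-\delta)(1-\gamma\delta t)}}. \tag{1.2}$$

THEOREM 1.1. *There are constants $c,C,n_0>0$, depending only on $\kappa$, with the following property. Let Assumption 1 hold, $n\ge n_0$ and $1\le p\le r=n-2m$. Put $\omega=\omega(p/r,\kappa)$ and $J=\log n/\log(2r/p)$. Then*

$$c\,\min\Big\{1,\frac{\sqrt N}{J}\Big\}\Big(\frac1{p\log^8n}\Big)^{\omega/2}\ \le\ \varepsilon^*\ \le\ C\Big(\frac{\log^{30}n}{p}\Big)^{\omega/2}. \tag{1.3}$$

*The upper bound is attained with failure probability at most $1/n$. The procedure takes $n^C$ arithmetic operations, given the coefficients of one polynomial that does not depend on the data.*

If $p/r\to\gamma\in(0,1]$, the theorem gives $\varepsilon^*=n^{-\omega(\gamma,\kappa)/2+o(1)}$ for all group sizes. The exponent is always positive, and it reaches the parametric value $1/2$ only at $\gamma=1$. For example, $\omega(1/2,4)\approx0.63$. If $p=n^{1-1/j}$ with $j>1$ fixed, the two sides of (1.3) differ by a bounded factor. Section 5 gives these consequences and a version for sparse group graphs.

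The exponent has the following origin. Replacing a matrix inverse by a polynomial leaves a residual polynomial $g$ with $g(1)=1$. The bias is governed by the size of $g$ on $[0,\delta]$. We show that the noise is governed by its size on the circle of radius $\sqrt{r/p}$. The best compromise is described by the harmonic measure of that circle, which is (1.2).

Unbiased estimation of an approximating polynomial, paired with a dual lower bound, goes back to [11]. We take its use for a matrix inverse from [9]. Complex analysis determines minimax exponents in a different problem in [12].

Two further ingredients are needed here. The degree is of order $\log n$ when $p/r$ is fixed, so a loss exponential in the degree, or a split of the sample, would change the exponent. The first ingredient is a moment bound with only polynomial loss. The second is a representation of the derivatives of the law of the data by U-statistics *over the variables*. It allows the same moment bound, with samples and variables interchanged, to prove the lower bound.

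**1.4. Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_{L^k}$ for moment norms. For a polynomial $g$, $\|g\|_{[0,\delta]}$ and $\|g\|_\rho$ are its maximum moduli on $[0,\delta]$ and on $\{|z|=\rho\}$. The symbol $\operatorname{avg}$ denotes the average over all tuples of distinct indices. The constants $c,C$ may change between lines and depend only on $\kappa$.

**1.5. Organization.** Section 2 contains an extremal problem and the moment bound. Section 3 presents the procedure and proves the upper bound. Section 4 proves the lower bound. Consequences and concluding remarks follow in Sections 5 and 6.

## 2. Two preliminary estimates

**2.1. An extremal problem for polynomials.** Let $1\le p\le r\le n$, and set

$$\rho=\sqrt{r/p},\qquad \omega=\omega(p/r,\kappa),\qquad L=\Big\lceil\frac{3\log n}{\log(\rho/\delta)}\Big\rceil,\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

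Then $(\delta/\rho)^L\le n^{-3}$ and $L\le CJ\le C\log n$.

For $\rho>1$, let $\Omega=\{|z|<\rho\}\setminus[0,\delta]$. Let $\mathsf u$ be the harmonic function on $\Omega$ with boundary values $0$ on the slit and $1$ on the circle. There is a conformal map $\Phi$ of $\Omega$ onto an annulus $\{1<|w|<e^M\}$ with $|\Phi|=e^{M\mathsf u}$. By symmetry, we may take $\Phi>0$ on $(\delta,\rho)$ and $\Phi(\bar z)=\overline{\Phi(z)}$.

LEMMA 2.1. *For $\rho>1$, we have $\omega=\mathsf u(1)$ and*

$$\omega=\frac{\log(1/\beta)}{\log\rho+O_\kappa(1)},\qquad \rho^\omega\le C,\qquad e^{M\omega}\le C. \tag{2.1}$$

*Proof.* Reflection in the circle extends $\mathsf u$ to the complement of $[0,\delta]\cup[\rho^2/\delta,\infty]$, with values $0$ and $2$ on these slits. The Schwarz–Christoffel map with the integrand of (1.2) sends the upper half-plane to a rectangle and the slits to opposite sides. The normal derivative of $\mathsf u$ vanishes on the other two sides. Hence $\mathsf u$ is affine on the rectangle, which gives $\mathsf u(1)=\omega$.

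Let $G$ be the Green function of the complement of $[0,\delta]$ with pole at infinity. Thus $G(z)=\log|w+\sqrt{w^2-1}|$ with $w=2z/\delta-1$, and $G(1)=\log(1/\beta)$. Its minimum $G_-$ and maximum $G_+$ on $|z|=\rho$ satisfy $G_-\ge G(1)$ and $|G_\pm-\log\rho|\le C$. The maximum principle gives $G(1)/G_+\le\omega\le G(1)/G_-$. Since $\Omega\subseteq\{0<G<G_+\}$, monotonicity of the modulus gives $M\le G_+$. These inequalities imply (2.1). □

The next result is a form of the classical theory of approximation by bounded analytic functions; see [17, 18].

PROPOSITION 2.2. *Let $0<\eta\le1$.*

(a) *There are $K\le L+4$ points $\theta_i\in[0,\delta]$ and real weights with $\sum_i|\nu_i|\le1$ such that every real polynomial $g$ of degree at most $L+2$ satisfies*

$$\Big|\sum_i\nu_ig(\theta_i)-\eta^\omega g(1)\Big|\le\eta\|g\|_\rho. \tag{2.2}$$

(b) *If $\eta\ge n^{-1/2}$, there is a real polynomial $g$ of degree at most $L$ with $g(1)=1$ and*

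$$\|g\|_{[0,\delta]}+\eta\|g\|_\rho\le C(L\eta)^\omega. \tag{2.3}$$

*Proof.* (a) The two-constants theorem [14] gives $|g(1)|\le\|g\|_{[0,\delta]}^{1-\omega}\|g\|_\rho^\omega$. This also holds for $\rho=1$, where $\omega=1$. Hence

$$\eta^\omega|g(1)|\le\|g\|_{[0,\delta]}+\eta\|g\|_\rho.$$

By the Hahn–Banach theorem, $g\mapsto\eta^\omega g(1)$ is the sum of two functionals bounded by the two terms on the right. The first lies in the convex hull of the signed evaluations on $[0,\delta]$. Carathéodory's theorem in dimension $L+3$ gives the claim.

(b) If $\rho=1$, take $g=z^L$. If $\eta':=3L\eta>1$, take $g=1$. Otherwise let $j=\lfloor\log(1/\eta')/M\rfloor$ and $h=\Phi^j+\Phi^{-j}$.

The imaginary part of $h$ tends to zero at the slit. By reflection, and because the endpoints are removable singularities, $h$ is analytic in $|z|<\rho$. We have $|h|\le2$ on the slit, $|h|\le2e^{jM}$ in the disc, and $h(1)\ge e^{jM\omega}$. Put $g_0=h/h(1)$ and $B=\sup|g_0|$. Then

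$$\|g_0\|_{[0,\delta]}+\eta'B\le4e^{-jM\omega}\le C(\eta')^\omega.$$

Write $g_0=T+z^Lg_1$, where $T$ is the Taylor polynomial of degree $L-1$. Cauchy's estimates and the maximum principle give $|T|\le LB$ and $|g_1|\le(L+1)B\rho^{-L}$ in the disc. The polynomial $g=T+g_1(1)z^L$ satisfies $g(1)=1$ and $\|g\|_\rho\le3LB$. On $[0,\delta]$ we have $|g-g_0|\le2(L+1)Bn^{-3}\le2\eta'B$. This proves (2.3). □

**2.2. Moments of matrix U-statistics.** We use the diagram formula [6]: the expectation of a product of Wick products of centered Gaussian variables is a sum of products of covariances, over the pairings with no pair inside one Wick product. Our way of counting pairings is related to the reduction of paths to diagrams in [5].

A *string* is a path or cycle whose vertices are called *slots* and whose edges are alternately *matrix links* and *sample links*. Some matrix links are *marked*. Given a family of strings, a pairing of its slots is *admissible* if no two linked slots are paired, and paired slots carry the same types of links.

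The pairs and the links of one type form disjoint cycles, called *faces*. Each face has at least two links. Given integers $s,R$, assign weight $s$ to a sample face, and weight $R^{\max(2,e)/2}$ to a matrix face with $e$ marked links. The weight of a pairing is the product of the weights of its faces.

LEMMA 2.3. *Suppose there are $V$ slots, $a$ strings, $l_1$ sample links and $l_2$ matrix links, of which $b$ are marked. If $\min(s,R)\ge64V^{12}$, the admissible pairings have total weight at most $3V^{a+2b}s^{l_1/2}R^{l_2/2}$.*

*Proof.* Call a link irregular if its face has more than two links. If a link is regular, the partner of one endpoint determines the partner of the other, because the two partners are joined by a link of the same type.

Deleting $i$ irregular links leaves at most $a+i$ connected pieces. The pairing is determined by these links and by the partner of one slot in each piece. Thus at most $V^{a+2i}$ pairings have $i$ irregular links.

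Compare the weight of a face having $t$ links with $s^{t/2}$ or $R^{t/2}$, according to its type. For $t=2$ they are equal. For $t\ge3$ we have $t-\max(2,e)\ge(t-e)/3$, taking $e=0$ for sample faces. The ratio is then at most $\min(s,R)^{-(t-e)/6}\le(2V^2)^{-(t-e)}$. The total weight is therefore at most

$$s^{l_1/2}R^{l_2/2}\sum_{i\ge0}V^{a+2i}(2V^2)^{-\max(i-b,0)}\le3V^{a+2b}s^{l_1/2}R^{l_2/2}.\qquad□$$

PROPOSITION 2.4. *Let $x_1,\dots,x_s,\zeta,\zeta'$ be independent standard Gaussian vectors of a common dimension, and put $\xi_i=x_ix_i^\top-I$.*

(a) *Let $D_1,\dots,D_l$ be complex matrices. Suppose at most two are marked and satisfy $\|D_i\|_F\le\sqrt R$, while the others have norm at most $1$ and rank at most $R$. If $k\ge1$ is an integer and $\min(s,R)\ge64(4kl)^{12}$, then*

$$\big\|\operatorname{avg}\operatorname{tr}(D_1\xi_{i_1}\cdots D_l\xi_{i_l})\big\|_{L^{2k}}\le4(4kl)^5(R/s)^{l/2}.$$

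(b) *Let the dimension be $R$. Let each of $M_1,\dots,M_j$ be a possibly empty product of matrices $\xi_i$, followed by a fixed real matrix of norm at most $1$. Suppose $l$ indices occur in all, and they are distinct. If $\min(s,R)\ge64(4l+4j)^{12}$, then*

$$\Big\|\operatorname{avg}\ {:}\prod_{h=1}^j\zeta^\top M_h\zeta'{:}\,\Big\|_{L^2}\le4(4l+4j)^jR^{j/2}(R/s)^{l/2}.$$

*The colons mean that each monomial in the coordinates of $\zeta,\zeta'$ is replaced by the corresponding product of monic Hermite polynomials.*

*Proof.* Since the indices are distinct, each summand is a linear combination of Wick products. Expand the absolute $2k$th moment in (a), or the second moment in (b), by the diagram formula.

Each occurrence of a Gaussian vector is a slot. The two slots of one $\xi_i$ are joined by a sample link. The deterministic matrices between slots, including identities, are the matrix links. Only admissible pairings contribute.

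For a given pairing, the indices are constant on sample faces, which gives at most $s$ choices per face. Each matrix face contributes the trace of a product of its matrices, possibly transposed or conjugated. This trace has modulus at most $R$ if $e\le1$, and at most $R^{e/2}$ if $e\ge2$. So Lemma 2.3 applies.

In (a), $V=4kl$, $a=2k$, $b\le4k$ and $l_1=l_2=2kl$. In (b), $V=4l+4j$, $a=2j$, $b=0$, $l_1=2l$ and $l_2=2l+2j$. Finally, each average divides by $s(s-1)\cdots(s-l+1)\ge s^l/2$. □

## 3. A selection procedure based on U-statistics

**3.1. The problem reformulation.** Let $A,B,U$ be disjoint index sets with $|A|=|B|=m$ and $|U|\le r$, where $p\le r\le n$. The conditional cross-covariance is

$$\Gamma=\Sigma_{AB}-\Sigma_{AU}\Sigma_{UU}^{-1}\Sigma_{UB}.$$

If $U$ is the complement of $A\cup B$, block inversion gives $\Theta_{AB}=-\Theta_{AA}\Gamma\operatorname{Cov}(x_B\mid x_U)^{-1}$. In that case

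$$\|\Gamma\|_F\le\|\Theta_{AB}\|_F\le\kappa^2\|\Gamma\|_F. \tag{3.1}$$

Let $g$ be a real polynomial of degree at most $L$ with $g(1)=1$, and put $q(z)=(1-g(z))/(1-z)$. Define

$$\Gamma_g(\Sigma)=\Sigma_{AB}-\Sigma_{AU}\,q(I-\Sigma_{UU})\,\Sigma_{UB},\qquad F(\Sigma)=\|\Gamma_g(\Sigma)\|_F^2.$$

We have

$$\Gamma_g-\Gamma=(\Sigma_{AU}\Sigma_{UU}^{-1/2})\,g(I-\Sigma_{UU})\,(\Sigma_{UU}^{-1/2}\Sigma_{UB}).$$

The outer factors have norm at most $1$, so

$$\|\Gamma_g-\Gamma\|_F\le\sqrt m\,\|g\|_{[0,\delta]}. \tag{3.2}$$

**3.2. The proposed test.** The polynomial $F$ has degree at most $2L+2$. There is a unique function of $2L+2$ symmetric matrices that is invariant under their permutations, is affine in each, and equals $F$ when they coincide. For $p\ge2L+2$, let $\hat F$ be its average over distinct matrices $y_iy_i^\top$. This is an unbiased estimator of $F(\Sigma)$.

Below, $C_1$ is a sufficiently large absolute constant.

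> **Algorithm 1: A test of $\Gamma=0$.**
> 1. Given an integer $k\ge1$, set $\eta=C_1k^6L^8/\sqrt p$. If $\eta>1$, accept and stop.
> 2. Take $g$ from Proposition 2.2(b), and set $\Delta=\|g\|_{[0,\delta]}+\eta\|g\|_\rho$.
> 3. Compute $\tilde F=\mathbb E[\hat F\mid S]$.
> 4. Reject if $\tilde F>2m\Delta^2$, and accept otherwise.

Since $S$ is sufficient, $\tilde F$ does not depend on $\Sigma$.

**3.3. Error analysis.**

LEMMA 3.1. *Suppose $\kappa^{-1}I\preceq\Sigma\preceq I$ and $p\ge64(8k(L+1))^{12}$. Then, with $F=F(\Sigma)$ and an absolute constant $C_0$,*

$$\|\hat F-F\|_{L^{2k}}\le C_0k^5\Big(L^8\|g\|_\rho\sqrt{F/p}+L^{11}\|g\|_\rho^2\,\frac mp\Big). \tag{3.3}$$

*Proof.* We first expand $\Gamma_g$ at $\Sigma^{1/2}Z\Sigma^{1/2}$, where $Z=I+\Xi$ and $\Xi$ is small and symmetric. Let $Q$ consist of the columns of $\Sigma^{1/2}$ indexed by $U$. For $|w|=\rho$, put

$$D_w=Q\big((w-1)I+Q^\top Q\big)^{-1}Q^\top,\qquad \Psi_w(Z)=Z-ZQ\big((w-1)I+Q^\top ZQ\big)^{-1}Q^\top Z.$$

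The matrix $D_w$ is normal and has rank at most $r$. Its nonzero eigenvalues are $(1-\theta)/(w-\theta)$ with $\theta\in[0,\delta]$. Since $\rho-\theta\ge\rho(1-\theta)$,

$$\|D_w\|\le1/\rho. \tag{3.4}$$

For $w\ne1$ we have $\Psi_w(Z)=Z\big(I+QQ^\top Z/(w-1)\big)^{-1}$. Subtracting the value at $Z=I$ gives

$$\Psi_w(I+\Xi)-\Psi_w(I)=(I-D_w)\,\Xi\,(I+D_w\Xi)^{-1}(I-D_w). \tag{3.5}$$

This extends to $w=1$ by continuity. Cauchy's formula and $\oint q\,dw=0$ give

$$\Gamma_g(\Sigma^{1/2}Z\Sigma^{1/2})=\Big[\Sigma^{1/2}\Big(Z+\frac1{2\pi\mathrm i}\oint_{|w|=\rho}q(w)\Psi_w(Z)\,dw\Big)\Sigma^{1/2}\Big]_{AB}.$$

If $g=\sum_i g_iz^i$, then $q=\sum_{i\ge1}g_i(1+\dots+z^{i-1})$. Hence $\rho\|q\|_\rho\le L^2\|g\|_\rho$. Also $\|g\|_\rho\ge1$.

Let $\Gamma_l$ be the part of degree $l$ in $\Xi$, which vanishes for $l>L+1$. For $l\ge1$, (3.5) shows that $\Gamma_l$ is an integral of terms

$$P\,\Xi(D_w\Xi)^{l-1}P',\qquad P\in\mathbb C^{m\times n},\quad P'\in\mathbb C^{n\times m},\quad \|P\|,\|P'\|\le2, \tag{3.6}$$

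against a complex measure of total variation at most $2L^2\|g\|_\rho$. The increment of $F$ is

$$2\sum_{l\ge1}\operatorname{tr}\big(\Gamma_g(\Sigma)^\top\Gamma_l\big)+\sum_{l,l'\ge1}\operatorname{tr}(\Gamma_l\Gamma_{l'}^\top). \tag{3.7}$$

Put $\xi_i=\Sigma^{-1/2}y_iy_i^\top\Sigma^{-1/2}-I$. By uniqueness of the symmetric multi-affine form, $\hat F-F$ is obtained from (3.7) by replacing the copies of $\Xi$ with distinct $\xi_i$ and averaging.

Apply Proposition 2.4(a) with $s=p$ and $R=r$, using (3.4). A term of the first sum has one marked matrix, of Frobenius norm at most $4\sqrt F$. Its $L^{2k}$ norm is at most an absolute constant times

$$(kL)^5\rho^l\rho^{-(l-1)}\sqrt{F/r}=(kL)^5\sqrt{F/p}.$$

A term of the second sum has two marked matrices, each of Frobenius norm at most $4\sqrt m$. Its norm is at most an absolute constant times

$$(kL)^5\rho^{l+l'}\rho^{-(l+l'-2)}\,m/r=(kL)^5\,m/p.$$

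Integrating and summing over $l,l'\le L+1$ proves (3.3). □

THEOREM 3.2. *Suppose $\kappa^{-1}I\preceq\Sigma\preceq I$. With probability at least $1-e^{-2k}$, Algorithm 1 accepts if $\Gamma=0$, and rejects if*

$$\|\Gamma\|_F\ge C\sqrt m\,\big(k^{12}L^{18}/p\big)^{\omega/2}. \tag{3.8}$$

*Proof.* If $\eta>1$, the right side of (3.8) exceeds $\sqrt m\ge\|\Gamma\|_F$ for large $C$, and there is nothing to prove.

Otherwise Lemma 3.1 applies. By Jensen's inequality, (3.3) also holds for $\tilde F$. Markov's inequality and the inequality of arithmetic and geometric means give, for large $C_1$,

$$|\tilde F-F|\le F/2+m\eta^2\|g\|_\rho^2$$

with probability at least $1-e^{-2k}$. If $\Gamma=0$, then (3.2) gives $\tilde F\le\frac32m\Delta^2$. If $\|\Gamma\|_F\ge4\sqrt m\,\Delta$, then $F\ge9m\Delta^2$, so $\tilde F\ge\frac72m\Delta^2$. Finally, $\Delta\le C(L\eta)^\omega$ by (2.3). □

Apply Algorithm 1 to every pair of groups, with $U$ the set of remaining variables and $k=\lceil2\log n\rceil$. Theorem 3.2, (3.1) and a union bound prove the upper bound in (1.3), with failure probability at most $1/n$.

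**3.4. Computing the statistic.** Call a *monomial of length $l$* a product of traces of words $M_1P_1M_2P_2\cdots$ with $l$ letters $M_i$ in total. Each $M_i$ is $S$ or $\Sigma$, and each $P_i$ is the coordinate projector onto $A$, $B$ or $U$. There are $e^{O(l)}$ formal monomials. The polynomial $F$ is a combination of monomials in $\Sigma$ of length at most $2L+2$.

For a polynomial $h$, Gaussian integration by parts gives

$$\mathbb E[S_{ab}h(S)]=\Sigma_{ab}\,\mathbb Eh(S)+\tfrac1p\,\mathbb E\,h'(S)\big[\Sigma e_ae_b^\top S+Se_be_a^\top\Sigma\big],$$

where $e_a,e_b$ are coordinate vectors. Apply this to a monomial with $j$ letters $S$. The result is that monomial with one $S$ changed to $\Sigma$, plus $2(j-1)$ monomials with coefficient $1/p$. All have length $l$ and $j-1$ letters $S$.

In $e^{O(l)}$ operations, this recursion produces a matrix that expresses the expectations of the monomials in $S$ through the monomials in $\Sigma$. It is the identity plus a nonnegative matrix with row sums $\prod_{j<l}(1+2j/p)-1$. These sums are less than $1$, because $p\ge2l^2$ whenever Step 3 is reached. Thus the matrix is invertible.

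Inverting it gives an explicit polynomial in $S$ that is unbiased for $F(\Sigma)$ for every $\Sigma\succ0$. Since $S$ is complete, this polynomial equals $\tilde F$ by the Lehmann–Scheffé theorem [10]. The total cost is $e^{O(L)}n^{O(1)}\le n^C$, as claimed in Theorem 1.1.

## 4. The lower bound

Let $A,B$ be two groups, and let $U$ contain the other $r=n-2m\ge n/3$ variables. We assume that $n$ is large and, until the last step, that $p\ge\log^{25}n$.

**4.1. A family of covariance matrices.** Set

$$k=\lceil\log n\rceil,\qquad \eta=\frac1{\rho^2\sqrt p\,\log^4n},\qquad m'=\min\Big\{m,\Big\lfloor\frac r{8L(L+4)}\Big\rfloor\Big\}.$$

Take $\theta_i,\nu_i$ from Proposition 2.2(a). With $\varphi(z)=\frac\delta{10}z(\delta-z)$, put

$$\mu_i=\nu_i\varphi(\theta_i),\qquad \tau=\eta^\omega\varphi(1),\qquad \sigma^2=\tfrac12(1-\delta/2).$$

Define $f_0=\tau-\sum_i\mu_i$ and $f_l=\sum_i\mu_i(1-\theta_i)\theta_i^{l-1}$ for $1\le l\le L$. Applying (2.2) to $\varphi$ and to $\varphi(z)(1-z)z^{l-1}$ gives

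$$|f_l|\le\eta\rho^{l+2},\qquad 0\le l\le L. \tag{4.1}$$

We describe each variable by its row of $p$ observations. The vectors $z_{i\ell},z'_{i\ell},e_{ih},x_j,\zeta_\ell,\zeta'_\ell$ below are independent standard Gaussian vectors in $\Re^p$. The rows in $U$ are of three kinds:

- *coupled rows* $\sqrt{1-\theta_i}\,z_{i\ell}$ and $\sqrt{1-\theta_i}\,z'_{i\ell}$, for $i\le K$ and $\ell\le m'$;
- *spare rows* $\sqrt{1-\theta_i}\,e_{ih}$, for $i\le K$ and $h\le k$;
- *free rows* $x_1,\dots,x_s$, where $s=r-K(2m'+k)$.

For large $n$ we have $s\ge r(1-\frac1{2L})$. Hence

$$(p/s)^{l/2}\le2\rho^{-l},\qquad 0\le l\le L. \tag{4.2}$$

For $t\in[0,1]^{m'}$, the first $m'$ rows of $A$ and of $B$ are

$$\begin{aligned}
a_\ell&=\sum_i|\mu_i|^{1/2}z_{i\ell}+\sigma\zeta_\ell+\tilde a_\ell,\\
b_\ell&=\sum_i|\mu_i|^{1/2}\Big(\sqrt{1-t_\ell^2}\,z'_{i\ell}-t_\ell\operatorname{sgn}(\mu_i)z_{i\ell}\Big)+\sigma\zeta'_\ell+\tilde b_\ell.
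\end{aligned}$$

The pairs $(\tilde a_\ell,\tilde b_\ell)$ are centered Gaussian and independent of everything else. Both components have covariance $\sigma^2I$, and their cross-covariance is $t_\ell\tau I$. This is possible because $|\tau|\le\delta/10\le\sigma^2$. Any remaining rows of $A$ and $B$ are independent standard Gaussian vectors.

The columns of the resulting data matrix are independent samples from a distribution $N(0,\Sigma_t)$.

LEMMA 4.1. *Every $\Sigma_t$ satisfies Assumption 1, and its conditional cross-covariance is $\Gamma=\tau\operatorname{diag}(t_1,\dots,t_{m'},0,\dots,0)$.*

*Proof.* Conditioning on $U$ fixes all $z_{i\ell},z'_{i\ell}$, which gives $\Gamma$.

For the eigenvalues, it suffices to consider the block formed by $a_\ell,b_\ell$ and their coupled rows. The covariance of the first two variables differs from $(1-\delta/2)I$ by at most $2\sum_i|\mu_i|+|\tau|\le3\delta/10$ in norm. Their cross-covariance with the two coupled variables of index $i$ has squared Frobenius norm at most $2|\mu_i|$, and it vanishes if $\theta_i\in\{0,\delta\}$.

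Eliminate the coupled variables from $I-\Sigma_t$ and from $\Sigma_t-(1-\delta)I$. The subtracted terms have norms at most $\sum_i2|\mu_i|/\theta_i$ and $\sum_i2|\mu_i|/(\delta-\theta_i)$, where the sums run over $\mu_i\ne0$. Both are at most $\delta/5$. Since $3\delta/10+\delta/5=\delta/2$, both Schur complements are positive semidefinite. □

Given a selection procedure, apply it after a Haar-distributed rotation of the $U$ coordinates and independent uniform permutations of the $A$ and $B$ coordinates. These maps preserve Assumption 1 and $\|\Theta_{AB}\|_F$. Let $\psi\in[0,1]$ be the conditional probability, given the original data, that the pair $\{A,B\}$ is selected.

Let $Y_A,Y_B,Y_U$ be the three blocks of rows. Matrices with the same Gram matrix differ by a rotation, so $\psi$ depends only on

$$(W,Y_A,Y_B),\qquad W=Y_U^\top Y_U\in\Re^{p\times p}.$$

It is also invariant under separate row permutations of $Y_A$ and $Y_B$.

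**4.2. Derivatives of the law of the data.** Write $\mathbb E_t$ for expectation at parameter $t$. For $T\succeq0$ and $u_\ell,v_\ell\in\Re^p$, let

$$\chi=\exp\Big(-\tfrac12\operatorname{tr}(TW)+\mathrm i\sum_{\ell\le m}(u_\ell^\top a_\ell+v_\ell^\top b_\ell)\Big).$$

Put $X=I-(I+T)^{-1}$ and $N_i=(I+(1-\theta_i)T)^{-1}$. For a standard Gaussian vector $z$,

$$\mathbb E\exp\big(-\tfrac12(1-\theta_i)z^\top Tz+\mathrm i\,u^\top z\big)=(\det N_i)^{1/2}\exp(-\tfrac12u^\top N_iu).$$

Apply this to the coupled rows. The terms in $t_\ell^2$ cancel, and we obtain

$$\mathbb E_t\chi=\exp\Big(-\sum_{\ell\le m'}t_\ell\,u_\ell^\top f\,v_\ell\Big)\mathbb E_0\chi,\qquad f=\tau I-\sum_i\mu_iN_i. \tag{4.3}$$

Since $I-N_i=(1-\theta_i)X(I-\theta_iX)^{-1}$, a finite geometric sum gives

$$f=\sum_{l=0}^Lf_lX^l+X^L\sum_i\mu_i\theta_i^L(I-N_i). \tag{4.4}$$

We now represent the powers of $u_\ell^\top fv_\ell$ by weights on the latent vectors. For $h\le k$ and indices $i_{h1},\dots,i_{hL}$ of free rows, define

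$$\begin{aligned}
H_h&=\sum_i\mu_i\theta_i^L(I-e_{ih}e_{ih}^\top),\\
\Pi_{hl}&=(I-x_{i_{h1}}x_{i_{h1}}^\top)\cdots(I-x_{i_{hl}}x_{i_{hl}}^\top),\qquad \Pi_{h0}=I,\\
M_h&=\sum_{l=0}^Lf_l\Pi_{hl}+\Pi_{hL}H_h.
\end{aligned}$$

For $1\le j\le k$, set

$$w_j^{\ell,\ell'}=\sigma^{-2j}\operatorname{avg}\ {:}\prod_{h=1}^j\zeta_\ell^\top M_h\zeta'_{\ell'}{:}\,,$$

where all $jL$ indices of free rows are distinct.

LEMMA 4.2. *For large $n$, all $t$, $1\le j\le k$ and $\ell,\ell'\le m'$,*

$$\partial_{t_\ell}^j\,\mathbb E_t\chi=\mathbb E_t[w_j^{\ell,\ell}\chi],\qquad \|w_j^{\ell,\ell'}\|_{L^2}\le10^{-j}. \tag{4.5}$$

*For fixed $j$, the variables $w_j^{\ell,\ell'}$ with different pairs $(\ell,\ell')$ are orthogonal.*

*Proof.* The function $\chi$ factors over the independent latent vectors. Inserting $I-x_ix_i^\top$ into its expectation multiplies that expectation by $X$. Inserting $I-e_{ih}e_{ih}^\top$ multiplies it by $I-N_i$. Inserting a product of Hermite polynomials in $\zeta_\ell$ multiplies it by the corresponding monomial in $\mathrm i\sigma u_\ell$, and likewise for $\zeta'_\ell$ and $\mathrm i\sigma v_\ell$.

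No free or spare row occurs twice in any term of $w_j^{\ell,\ell}$. Thus (4.4) gives

$$\mathbb E_t[w_j^{\ell,\ell}\chi]=(-u_\ell^\top fv_\ell)^j\,\mathbb E_t\chi,$$

which is the $j$th derivative of (4.3).

For the norm, condition on the spare rows and expand the product of the $M_h$. Apply Proposition 2.4(b) to each term, with $R=p$. Its hypothesis holds for large $n$, since $p\ge\log^{25}n$, $s\ge n/6$ and $4k(L+1)\le C\log^2n$. The matrices $H_h$ are independent, and $\|H_h\|$ has $L^2$ norm at most $p\delta^L$. Using (4.1) and (4.2), we get

$$\|w_j^{\ell,\ell'}\|_{L^2}\le4\Big[8\sigma^{-2}k(L+1)\sqrt p\,\big((L+1)\eta\rho^2+p(\delta/\rho)^L\big)\Big]^j.$$

The bracket is at most $C/\log n$, which proves the bound.

Finally, $w_j^{\ell,\ell'}$ has mean zero in $\zeta_\ell$ when all other vectors are fixed, and also in $\zeta'_{\ell'}$. This gives orthogonality. □

**4.3. Proof of the lower bound.** Let $m''=\lceil m'/2\rceil$. Let $t^{(\ell)}$ have its first $\ell$ coordinates equal to $1$ and the others equal to $0$. We compare $t^{(\ell-1)}$ with $t^{(\ell)}$ for $\ell\le m''$.

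A finite signed measure in the variables $(W,Y_A,Y_B)$ is determined by its integrals against the functions $\chi$, by uniqueness of Laplace and Fourier transforms. Hence Taylor's formula for $\mathbb E_t\chi$, together with (4.5), yields

$$\mathbb E_{t^{(\ell)}}\psi-\mathbb E_{t^{(\ell-1)}}\psi=\sum_{j=1}^{k-1}\frac{\mathbb E_{t^{(\ell-1)}}[w_j^{\ell,\ell}\psi]}{j!}+\int_0^1\frac{(1-t_\ell)^{k-1}}{(k-1)!}\,\mathbb E_t[w_k^{\ell,\ell}\psi]\,dt_\ell. \tag{4.6}$$

In the integral, the other coordinates of $t$ are those of $t^{(\ell-1)}$. The integral has modulus at most $10^{-k}\le n^{-2}$.

At $t^{(\ell-1)}$, the latent vectors that define $a_\ell,\dots,a_{m'}$ can be permuted independently of those that define $b_\ell,\dots,b_{m'}$. This preserves their joint law, the matrix $W$ and the value of $\psi$. Therefore $\mathbb E_{t^{(\ell-1)}}[w_j^{\ell',\ell''}\psi]$ is the same for all $\ell\le\ell',\ell''\le m'$. Averaging over these pairs and using orthogonality gives

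$$\big|\mathbb E_{t^{(\ell-1)}}[w_j^{\ell,\ell}\psi]\big|\le\frac{10^{-j}}{m'-\ell+1}\le\frac{10^{-j}}{m''}.$$

Summing (4.6) over $\ell\le m''$, we find

$$|\mathbb E_{t^{(m'')}}\psi-\mathbb E_0\psi|\le\frac19+\frac1n<\frac13. \tag{4.7}$$

At $t=0$ we have $\Theta_{AB}=0$. At $t^{(m'')}$, Lemma 4.1 and (3.1) give $\|\Theta_{AB}\|_F\ge|\tau|\sqrt{m''}$. A procedure with resolution $|\tau|\sqrt{m''/m}$ would make the left side of (4.7) at least $1/3$. Hence

$$\varepsilon^*\ge|\tau|\sqrt{m''/m}.$$

By (2.1), $|\tau|\ge c(p\log^8n)^{-\omega/2}$. Since $L\le CJ$ and $r\ge n/3$, we have $m''/m\ge c\min\{1,N/J^2\}$. This proves the lower bound for $p\ge\log^{25}n$.

At $p=\lceil\log^{25}n\rceil$, we have $J\le2$ and $\omega\le C/\log n$, so the bound just proved is at least a positive constant. Since $\varepsilon^*$ is nonincreasing in $p$, the lower bound also holds for smaller $p$. This completes the proof of Theorem 1.1. □

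## 5. Consequences

**5.1. Proportional sample sizes.**

COROLLARY 5.1. *Let Assumption 1 hold with $\kappa$ fixed. Let $n\to\infty$ with $p\le n-2m$ and $p/(n-2m)\to\gamma\in(0,1]$. Then, for any sequence of group sizes,*

$$\varepsilon^*=n^{-\omega(\gamma,\kappa)/2+o(1)}.$$

*For $m=1$, the same expression is the minimax error, at confidence level $2/3$, for estimating the conditional covariance of two variables given all the others.*

*Proof.* The first claim follows from (1.3) and the continuity of (1.2).

For the second, (4.7) shows that no estimator has error less than $|\tau|/2$. Conversely, use the U-statistic for the scalar $\Gamma_g$, with $g$ as in Algorithm 1 and $k=1$. By (3.2), (3.6) and Proposition 2.4(a), its root mean square error is at most

$$\|g\|_{[0,\delta]}+CL^8\|g\|_\rho/\sqrt p\le C\Delta.\qquad□$$

In particular, for $\gamma<1$ a conditional covariance can be estimated at a polynomial rate, but not at the rate $n^{-1/2}$.

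**5.2. Sublinear sample sizes.**

COROLLARY 5.2. *Let Assumption 1 hold, fix a real number $j>1$, and let $p=\lfloor n^{1-1/j}\rfloor$. For all sufficiently large $n$,*

$$\frac cj\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\le\varepsilon^*\le C\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j,$$

*where $c,C$ depend only on $\kappa$.*

*Proof.* We have $\log\rho=\frac{\log n}{2j}+O(1)$ and $J\to j$. By (2.1), $p^{-\omega/2}\to\beta^{j-1}$ and $(\log n)^\omega\to1$. Substitute these limits into (1.3). □

If $N$ is bounded, any fixed resolution is therefore attained with $m^{1-c'}$ samples for large $m$, where $c'>0$ depends on $\kappa$ and the resolution. At this sample size, even the sample covariance matrix of a single group is singular.

**5.3. Sparse group graphs.** Call two groups neighbors if their block of $\Theta$ is nonzero. When each group has few neighbors, the total dimension enters the sample size only through logarithms.

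COROLLARY 5.3. *Let Assumption 1 hold, $1\le d\le N-2$ and $p\le dm$. Suppose that each group has at most $d$ neighbors, and that each nonzero off-diagonal block has Frobenius norm at least $\varepsilon\sqrt m$, where*

$$\varepsilon\ge C\big(d^{12}\log^{30}n/p\big)^{\omega(p/(dm),\kappa)/2}.$$

*Then at most $N^{d+2}$ calls of Algorithm 1 recover the graph exactly, with probability at least $1-1/n$.*

*Proof.* Take $r=dm$ and $k=\lceil(d+3)\log n\rceil$. For each group $A$ and each union $U$ of at most $d$ other groups, test $A$ against every remaining group given $U$.

If $U$ contains all neighbors of $A$, all these conditional cross-covariances vanish. Otherwise, let $U'$ be the union of the missing neighbors. The regression of $x_A$ on the other variables gives

$$\operatorname{Cov}(x_A,x_{U'}\mid x_U)=-\Theta_{AA}^{-1}\Theta_{AU'}\operatorname{Cov}(x_{U'}\mid x_U).$$

Its Frobenius norm is at least $\kappa^{-2}\varepsilon\sqrt{|U'|}$. Thus some missing neighbor has $\|\Gamma\|_F\ge\kappa^{-2}\varepsilon\sqrt m$.

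By Theorem 3.2 and a union bound, with the stated probability a set $U$ passes all its tests exactly when it contains the neighbors of $A$. The intersection of the passing sets is the neighborhood of $A$. □

For fixed $d,\kappa,\varepsilon$, with $m\to\infty$ and $\log n=m^{o(1)}$, (2.1) shows that the condition of Corollary 5.3 holds with $p=\lceil m^{1-c'}\rceil$ for some $c'>0$.

## 6. Concluding remarks

For Gaussian data with equal groups and known eigenvalue bounds, we determined the resolution of blockwise covariance selection up to logarithmic factors, throughout the range $p\le n-2m$. Both bounds reduce to the same extremal problem for polynomials. The upper bound uses U-statistics over samples, and the lower bound uses U-statistics over variables.

The lower bound applies to (1.1) with any group norm, weights and postprocessing. It concerns the criterion of Section 1.2, which allows weak nonzero blocks, and we do not claim that Corollary 5.3 has the optimal exponent under its stronger assumptions. The logarithmic powers and the exponent in the running time have not been optimized. It remains open whether a penalized log-determinant estimator can attain (1.3), and whether the same rate can be attained without knowing the eigenvalue bounds.
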